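\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\HHH}{\mathcal{H}}

\title{Metric entropy bounds in on-line prediction\\ by pairwise merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk showed that, under the quadratic loss,
  one can compete with any compact class of prediction rules
  at a cost governed by its metric entropy.
  This paper gives an elementary proof
  that needs no exponential weights, no prior distribution and no calculus.
  Multiplying out two brackets shows that two strategies can be merged at a constant cost.
  Repeating this along a binary tree gives the theorem,
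  with the entropy appearing as the depth of a node.
  The bound holds for all horizons and scales at once
  and is free of the term $\log\log\frac1\epsilon$ present in the original.
  The same tree gives Vovk's extensions to Banach function spaces
  and to all continuous prediction rules.
\end{abstract}

\section{Introduction}

In competitive on-line prediction nothing is assumed about the source of the data.
A strategy is judged by its regret,
the amount by which its loss exceeds that of a rule in a benchmark class $\FFF$.
The main general result of Vovk's paper \cite{vovk2006}, its Theorem~2,
concerns the quadratic loss and a class $\FFF$ that is compact in the uniform metric.
It provides one strategy whose regret over the first $N$ rounds is, for every $N$, at most
\begin{equation}\label{eq:vovk}
  C\inf_{\epsilon\in(0,1/2]}
  \left(
    \HHH_\epsilon(\FFF)+\log\log\frac1\epsilon+\epsilon N+1
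  \right).
\end{equation}
Here $\HHH_\epsilon$ is the metric entropy,
$C$ is a universal constant,
and $\log$ is the binary logarithm.

The usual proof puts a prior distribution on an infinite union of nets
and applies the theory of exponential weights.
We will see that it is enough to be able to merge \emph{two} strategies,
and that this is a matter of school algebra.
Give Predictor an allowance of $8$ against each of the two,
and let him weight them in inverse proportion to what is left of the allowances.
Then the product of the two allowances never decreases,
so neither can run out.

We prove this in \S\ref{sec:merging},
where we also arrange the merges in a tree.
In \S\ref{sec:entropy} we read off (\ref{eq:vovk})
and the other three theorems of \cite{vovk2006}.
Apart from basic facts about compact metric spaces, no outside results are used.
Earlier proofs and the sources of the ideas are discussed in \S\ref{sec:comparison},
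and \S\ref{sec:conclusion} mentions two open directions.

\section{Merging prediction strategies}
\label{sec:merging}

Let $U_m$ be the closed unit ball of $\R^m$.
We write $|a|$ for the Euclidean norm and $a\cdot b$ for the scalar product.
The game is as follows.

\bigskip
\noindent\textsc{Prediction protocol}

\noindent
On each round $n=1,2,\ldots$:\\
\hspace*{2em}Predictor is shown a signal $x_n\in\X$;\\
\hspace*{2em}he chooses a prediction $\mu_n\in U_m$;\\
\hspace*{2em}he is shown the observation $y_n\in U_m$ and loses $|y_n-\mu_n|^2$.
\bigskip

\noindent
The real and complex settings of \cite{vovk2006} are $m=1$ and $m=2$.
Observations bounded by a constant $Y$ other than $1$ are handled by rescaling.

A \emph{strategy} $S$ chooses $\mu_n\in U_m$ as a function of $x_1,y_1,\ldots,x_n$.
A \emph{prediction rule} is a function $F:\X\to\R^m$; its values need not lie in $U_m$.
Their losses over $N$ rounds are
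\[
  L_N(S):=\sum_{n=1}^N|y_n-\mu_n|^2,
  \qquad
  L_N(F):=\sum_{n=1}^N|y_n-F(x_n)|^2.
\]
Inequalities between losses are asserted for all sequences of signals and observations.
A rule $F$ is \emph{within $\epsilon$} of a rule $G$
if $|F(x)-G(x)|\le\epsilon$ for all $x\in\X$.

\subsection*{Two strategies}

\begin{lemma}\label{lem:two}
  For any strategies $A$ and $B$ there is a strategy $A*B$ such that, for all $N$,
  \[
    L_N(A*B)\le\min\bigl(L_N(A),L_N(B)\bigr)+8.
  \]
  Each of its predictions is a convex combination of the current predictions of $A$ and $B$,
  with coefficients determined by the earlier rounds.
\end{lemma}

\begin{proof}
  The allowances left before round $n$ are
  \[
    u:=8+L_{n-1}(A)-L_{n-1}(A*B),
    \qquad
    v:=8+L_{n-1}(B)-L_{n-1}(A*B).
  \]
  We will keep $u,v>0$ and $uv\ge64$, which proves the lemma.
  These conditions hold initially, and they imply $u+v\ge16$.

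  If $A$ and $B$ predict $a$ and $b$, let $A*B$ predict
  \[
    \mu:=\frac{va+ub}{u+v}.
  \]
  Let $y$ be the observation, and set
  \[
    s:=\frac{a-b}{u+v},
    \qquad
    p:=2y-a-\mu,
    \qquad
    q:=2y-b-\mu.
  \]
  Since $a-\mu=us$ and $b-\mu=-vs$, the new allowances are
  \begin{align*}
    u+|y-a|^2-|y-\mu|^2&=u\,(1-s\cdot p),\\
    v+|y-b|^2-|y-\mu|^2&=v\,(1+s\cdot q).
  \end{align*}
  Since $q-p=(u+v)s$ and $|p|,|q|\le4$,
  \begin{align}
    (1-s\cdot p)(1+s\cdot q)
    &=1+(u+v)|s|^2-(s\cdot p)(s\cdot q)\notag\\
    &\ge1+(u+v-16)|s|^2\ge1.\label{eq:product}
  \end{align}
  So the product of the allowances does not decrease.
  The two brackets are both positive,
  because their product and their sum $2+(u+v)|s|^2$ are positive.
\end{proof}

\subsection*{A tree of prediction rules}

\begin{lemma}\label{lem:tree}
  For $k=0,1,\ldots$ let $E_k$ be a set of at most $2^k$ prediction rules.
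  There is a strategy $S$ such that, for all $N$, $k$ and $\epsilon>0$,
  \[
    L_N(S)\le L_N(F)+17k+8+4\epsilon N
  \]
  whenever the rule $F$ is within $\epsilon$ of an element of $E_k$.
\end{lemma}

\begin{proof}
  Place the elements of $E_k$ at the $2^k$ nodes on level $k$ of the infinite binary tree,
  filling any vacancies with the zero rule.
  For a node $\sigma$ on level $k$ that carries the rule $G$,
  let the strategy $P_\sigma$ predict $0$ on the first $k$ rounds,
  and afterwards the point of $U_m$ nearest to $G(x_n)$.
  Each node $\sigma$ merges this strategy with those of its children $\sigma0$ and $\sigma1$:
  \begin{equation}\label{eq:tree}
    S_\sigma=P_\sigma*(S_{\sigma0}*S_{\sigma1}).
  \end{equation}
  On each round $n$ this is a finite recursion.
  On levels $n$ and deeper all $P_\sigma$ predict $0$,
  so we satisfy (\ref{eq:tree}) there by letting all $S_\sigma$ predict $0$;
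  then (\ref{eq:tree}) gives the predictions on levels $n-1,\ldots,0$.
  Let $S$ be the strategy at the root.

  Suppose $F$ is within $\epsilon$ of the rule $G$ at a node $\sigma$ on level $k$.
  There are $2k+1$ merges between $P_\sigma$ and $S$, so Lemma~\ref{lem:two} gives
  \[
    L_N(S)\le L_N(P_\sigma)+16k+8.
  \]
  On each of the first $k$ rounds $P_\sigma$ loses at most $1$.
  On a later round,
  let $d$ and $e$ be the distances from $y_n$ to the prediction of $P_\sigma$ and to $F(x_n)$.
  Then $d\le2$ and $d\le|y_n-G(x_n)|\le e+\epsilon$,
  whence $d^2-e^2\le2d(d-e)\le4\epsilon$.
  Therefore $L_N(P_\sigma)\le L_N(F)+k+4\epsilon N$.
\end{proof}

\section{Regret bounds in terms of metric entropy}
\label{sec:entropy}

Let $\X$ be a topological space,
and let $C(\X)$ be the space of bounded continuous prediction rules
with the uniform norm $\|\cdot\|_\infty$.
For a non-empty compact set $K\subseteq C(\X)$,
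an \emph{$\epsilon$-net} is a subset of $K$
having an element within $\epsilon$ of each element of $K$.
The \emph{metric entropy} $\HHH_\epsilon(K)$
is the binary logarithm of the least size of an $\epsilon$-net.

Let $K[k]$ be a best net with at most $2^k$ elements:
it consists of points $G_1,\ldots,G_{2^k}\in K$, not necessarily distinct,
that minimize $\max_{F\in K}\min_i\|F-G_i\|_\infty$.
This is a continuous function on the compact set $K^{2^k}$,
so the minimum is attained.
By definition,
\begin{equation}\label{eq:net}
  \HHH_\epsilon(K)\le k
  \quad\Longrightarrow\quad
  K[k]\text{ is an $\epsilon$-net for $K$}.
\end{equation}

\subsection*{Compact classes}

\begin{theorem}\label{thm:compact}
  For every non-empty compact $\FFF\subseteq C(\X)$
  there is a strategy $S$ such that, for all $N$ and all $F\in\FFF$,
  \[
    L_N(S)\le L_N(F)+\inf_{\epsilon>0}
    \bigl(17\,\HHH_\epsilon(\FFF)+4\epsilon N+25\bigr).
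  \]
\end{theorem}

\begin{proof}
  Take $E_k:=\FFF[k]$ in Lemma~\ref{lem:tree}.
  Given $\epsilon$, use (\ref{eq:net}) with $k:=\lceil\HHH_\epsilon(\FFF)\rceil$.
\end{proof}

As $\log\log\frac1\epsilon\ge0$ for $\epsilon\le1/2$,
this proves (\ref{eq:vovk}), i.e., Theorem~2 of \cite{vovk2006}, with $C=25$.
The remaining theorems of that paper only require other choices of the sets $E_k$.

\subsection*{Banach function spaces}

A Banach space $\FFF\subseteq C(\X)$, with its own norm $\|\cdot\|_\FFF$,
is \emph{compactly embedded} if its closed unit ball $U_\FFF$ is compact in $C(\X)$.
The next statement implies Theorem~3 of \cite{vovk2006} with $C=42$.

\begin{theorem}\label{thm:Banach}
  For every compactly embedded Banach space $\FFF$
  there is a strategy $S$ such that, for all $N$, $F\in\FFF$ and $\epsilon>0$,
  \[
    L_N(S)\le L_N(F)
    +34\max\bigl(\HHH_{\epsilon/\phi}(U_\FFF),\log\log\phi\bigr)
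    +4\epsilon N+42,
  \]
  where $\phi:=2\max(1,\|F\|_\FFF)$.
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem:tree} to
  \[
    E_{2k}:=\bigl\{2^jG \bigm| j=1,\ldots,2^k,\ G\in U_\FFF[k]\bigr\},
    \qquad
    E_{2k+1}:=\emptyset.
  \]
  Given $F$ and $\epsilon$, set
  \begin{equation}\label{eq:jk}
    j:=\lfloor\log\phi\rfloor,
    \qquad
    k:=\bigl\lceil\max\bigl(\HHH_{\epsilon/\phi}(U_\FFF),\log\log\phi\bigr)\bigr\rceil,
  \end{equation}
  so that $1\le j\le2^k$ and $\phi/2<2^j\le\phi$.
  By (\ref{eq:net}), $U_\FFF[k]$ is an $(\epsilon/\phi)$-net for $U_\FFF$.
  Hence every element of $2^jU_\FFF$, and in particular $F$,
  is within $\epsilon$ of an element of $E_{2k}$.
  The regret is therefore at most $34k+8+4\epsilon N$.
\end{proof}

\subsection*{All continuous prediction rules}

Suppose that $\FFF$ is also dense in $C(\X)$.
For $F\in C(\X)$, let $\AAA_\epsilon(F)$ be the infimum of $\|F^*\|_\FFF$
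over the $F^*\in\FFF$ within $\epsilon$ of $F$.
Theorem~4 of \cite{vovk2006}, again with $C=42$, follows from the next statement.

\begin{theorem}\label{thm:continuous}
  If $\FFF$ is compactly embedded and dense in $C(\X)$,
  the strategy constructed for Theorem~\ref{thm:Banach} satisfies,
  for all $N$, $F\in C(\X)$ and $\epsilon>0$,
  \[
    L_N(S)\le L_N(F)
    +34\max\bigl(\HHH_{\epsilon/\phi}(U_\FFF),\log\log\phi\bigr)
    +8\epsilon N+42,
  \]
  where now $\phi:=2\max(1,\AAA_\epsilon(F))$.
\end{theorem}

\begin{proof}
  Define $j$ and $k$ by (\ref{eq:jk}).
  Since $2^j>\AAA_\epsilon(F)$,
  the rule $F$ is within $\epsilon$ of an element of $2^jU_\FFF$.
  As in the previous proof,
  that element is within $\epsilon$ of an element of $E_{2k}$.
  Apply Lemma~\ref{lem:tree} with $2\epsilon$ in place of $\epsilon$.
\end{proof}

Finally, we recover the asymptotic Theorem~1 of \cite{vovk2006}.

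\begin{theorem}\label{thm:universal}
  If $\X$ is a compact metric space,
  there is a strategy $S$ such that, for all $F\in C(\X)$,
  \[
    \limsup_{N\to\infty}\frac{L_N(S)-L_N(F)}{N}\le0.
  \]
\end{theorem}

\begin{proof}
  The space $C(\X)$ is separable.
  Take a dense sequence $F_0,F_1,\ldots$ and set $E_k:=\{F_k\}$.
  By Lemma~\ref{lem:tree} the upper limit is at most $4\epsilon$ for every $\epsilon>0$.
\end{proof}

\section{Comparison with known proofs}
\label{sec:comparison}

\subsection*{Exponential weights}

The simplest earlier proof of (\ref{eq:vovk}) known to us is that of \cite{vovk2006},
with its aggregation lemma proved in the textbook manner
(\cite{kivinen1999}; \cite{cesabianchi2006}, \S3.3).
Written out in full, it has the following ingredients.
\begin{itemize}
\item
  A second-derivative computation shows that $e^{-|y-\mu|^2/8}$ is concave in $\mu\in U_m$.
\item
  Jensen's inequality and a telescoping product of normalizing constants
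  turn this into the regret bound $8\ln(1/w)$ against a rule of prior weight $w$.
  (In \cite{vovk2006} this step is quoted from \cite{vovk2001}.)
\item
  A summable prior is spread over nets of radii $2^{-i}$,
  and $\epsilon$ is rounded to such a radius.
  The weight $6/(\pi i)^2$ of the $i$th net produces the term $\log\log\frac1\epsilon$.
\item
  For Banach spaces, infinitely many of the resulting strategies are mixed again,
  with a second prior.
\end{itemize}
In our proof the analytic part of this list is replaced by (\ref{eq:product}),
and the priors are replaced by counting the merges along a path.
What the two proofs share is the passage from a rule to a nearby element of a net,
at a cost of $4\epsilon$ per round.
The strategy is also more elementary.
For $m=1$, given the values of the rules,
each prediction takes finitely many arithmetic operations and comparisons,
whereas the exponential mixture is a ratio of two infinite series.

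\begin{remark}
  There is a price in the constant:
  exponential weights pay $8\ln2\approx5.5$ per bit of entropy, and we pay $17$.
  The disappearance of $\log\log\frac1\epsilon$
  is due to indexing nets by size rather than by radius,
  a device that could also be added to the older proof.
\end{remark}

\subsection*{Other methods}

The Prod algorithm \cite{cesabianchi2007,gaillard2014}
replaces the exponential update by a linear one,
but its analysis still uses initial weights and an estimate of $\ln(1+t)$.
Rakhlin and Sridharan \cite{rakhlin2014} and Gaillard and Gerchinovitz \cite{gaillard2015}
use chaining to obtain better rates than (\ref{eq:vovk}) for massive classes.
Their arguments are considerably longer:
the former goes through a minimax analysis and sequential Rademacher complexities,
and the latter contains exponential weights on a net as one of its parts.
We do not recover those rates.

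Several elements of our construction have precedents.
Repeated use of a two-strategy combiner appears in
Kapralov and Panigrahy \cite{kapralov2011} and Daniely and Mansour \cite{daniely2019},
for linear losses and with different combiners.
The recursion (\ref{eq:tree}), in which a node is mixed with its children,
resembles context-tree weighting \cite{willems1995},
and letting rules enter one group at a time is a standard device.
Best nets of size $2^k$ underlie the notion of entropy numbers \cite{carl1990},
and the existence of best nets of a given size is noted in \cite{vovk2006}, \S4.
Prescribing a separate regret allowance for each competitor is the viewpoint of Koolen \cite{koolen2013}.
The weights in Lemma~\ref{lem:two} are proportional to the gradient of $uv$,
so the lemma fits the general scheme of potential-based prediction
(\cite{cesabianchi2006}, \S2.1).
We have not met the monotonicity (\ref{eq:product}) of this particular potential elsewhere.

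\section{Conclusion}
\label{sec:conclusion}

All four theorems of \cite{vovk2006} follow from one algebraic inequality about two strategies.
The benchmark class only determines which rules are written on the tree.
Two questions remain open here:
\begin{itemize}
\item
  Lemma~\ref{lem:two} charges $8$ even for merging two strategies that are uniformly close.
  Is there an equally simple merge with a smaller charge in that case,
  which would give the chaining bounds of \cite{gaillard2015} from a single tree?
\item
  Round $n$ involves $2^n-1$ nodes.
  For which classes can the tree be pruned or compressed
  so that the strategy becomes computationally efficient?
\end{itemize}

\end{document}
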